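# Beyond Retraining: Universal Assignment and Tight Identifier Bounds for Generative Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative recommender is normally updated when its catalog grows, because a frozen generator tends to leave new identifiers outside the beam. We ask whether identifier assignment can replace these updates, and at what cost. For every relevance function with an efficient search index, we construct one frozen autoregressive generator under which ordinary catalog-masked beam search ranks a most relevant item first on every query. Items may arrive one at a time, and each receives a single identifier that never changes. Polylogarithmic index costs and feature lengths give polylogarithmic identifier length and beam width. The construction stores the index in the identifiers and reads it through competition for beam slots.

We then determine the cost when each of $m$ new items must answer $k$ queries. For beam widths between order $\log^2m$ and $m^{1-1/k-\varepsilon}$, the optimal fraction of unserved items with $b$-bit identifiers decays as $\exp(-\Theta(b/(k\log m)))$ and reaches zero at $b=\Theta(k\log^2m)$. The lower bound covers every generator and assignment, and extends to model updates and noisy embedding queries. Competition is indispensable in this range: only a vanishing fraction of new items can be served in a way that survives the deletion of other items.

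## 1 Introduction

A generative recommender finds an item by decoding its identifier token by token (Rajput et al., 2023). New items can receive identifiers immediately, but a frozen generator often fails to reach them (Mekonnen et al., 2026; Peng et al., 2026). The resulting need for retraining is regarded as a disadvantage relative to dense retrieval, where updating the index suffices (Zhang et al., 2025). Two questions follow: can identifier assignment do the work of a model update, and how long must identifiers be for it to do so?

Zhao et al. (2026) study the first question for a given generator and query. They characterize when an assignment can recover a target, provided that the catalog affects only the last two decoding layers. Their analysis shows that an occupied identifier changes the fate of others by taking a place in the beam. They leave open both deeper interactions and the optimization of one assignment shared across queries.

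The obstacle is that a frozen generator scores each prefix separately. It knows nothing about the new items beyond the tokens of that prefix, and a short prefix is shared by too many items to describe them. Yet two unrelated queries that want the same item must follow the same path. Arranging such items by their content requires a beam of width about $\sqrt m$.

We show that competition removes this obstacle. One path can communicate a bit to another by surrendering its beam slot. Repeating this operation lets beam search evaluate circuits and follow pointers. The identifiers of some new items can therefore hold a search index for others, and a hierarchy of such indexes covers the whole catalog.

The same dependence limits what assignment can achieve. Pruning at a given layer can use only information that has already appeared in the prefix tree. This bounds the rate at which items can be separated from one another without being lost, and yields a matching lower bound on identifier length.

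Our contributions are a universal construction with permanent identifiers, a tight tradeoff between identifier length, misses and update size, and a proof that narrow-beam solutions must rely on other new items. The constructions design the generator and old identifiers in advance. The lower bounds apply to all generators, including trained ones.

## 2 Problem Formulation

We use the catalog model of Zhao et al. (2026). Identifiers are strings in $\Sigma^L$, where $|\Sigma|=B\ge2$, and carry $b=L\log B$ bits. Logarithms have base two. Old items retain a fixed set $O$ of identifiers. An assignment is *admissible* if it gives each new item one identifier outside $O$, with no two equal. A prefix is *occupied* if some item's identifier extends it.

A generator supplies a next-token distribution $p(\cdot\mid h,v)$ for each query $h$ and prefix $v$. The score of a prefix is its log probability. At each layer, beam search keeps the $W$ highest-scoring occupied children of the current beam, or all of them if there are fewer. Masking does not renormalize scores, and any fixed tie rule is allowed. The encoding of $h$ does not depend on the assignment, as is the case for histories of old items.

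**Frozen generators and updates.** The generator and $O$ are fixed before the new items are known. An *update* is a $U$-bit string, chosen with knowledge of those items, that selects a model from a family fixed in advance. The frozen case is $U=0$. Our constructions assume that the old catalog has between $2WL$ and $2^L$ items. Our lower bounds allow any old catalog.

**Relevance and indexes.** A new item has features $x\in\{0,1\}^w$ and relevance $\sigma(h,x)\in[0,1]$. Old items have known relevances in $[0,1]$. An *$(s,t)$-index* for $\sigma$ stores any list of $n\le m$ items in $ns$ bits. For each $n$, a circuit of at most $t$ gates outputs the position of a most relevant item. A gate computes a Boolean function of $h$, takes the NAND of two wires, or reads the memory bit addressed by earlier wires. Ordinary random-access query algorithms have such circuits with polynomial overhead.

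**Key repair.** The *$k$-key task* isolates the cost of correcting specified queries. Let $2\le k\le m$, and let queries be strings of $u=\lceil5\log m\rceil$ bits. Each of the $m$ new items has $k$ queries as its *keys*, and all $km$ keys are distinct. The item has relevance one on its keys and zero elsewhere. Every query has an old answer of relevance $1/2$. A new item is *served* if it is in the final beam for all its keys. We write $\delta$ for the fraction of new items not served. In this task, the assignment may depend on the whole batch.

## 3 Universal Guarantees and Matching Limits

We first show that assignment can supply the behavior of any efficient index. We then determine the identifier length needed for key repair and show why competition is necessary. Appendix A contains the proofs.

### 3.1 Universal assignment with permanent identifiers

**Theorem 1 (Universal assignment).** Suppose $\sigma$ has an $(s,t)$-index for lists of up to $m\ge2$ items. There are old identifiers and a frozen generator with
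$$B=4,\qquad L,\,W\le\operatorname{poly}(s,t,w,\log m)$$
for which the following holds. Any sequence of at most $m$ new items can be assigned admissible identifiers on arrival, without changing earlier identifiers. After every arrival and for every query, beam search ranks first a most relevant item in the entire catalog.

The generator is told neither the new items nor how many have arrived. Key lookup, planar nearest-neighbor search, and finding the highest-valued item under a constant number of range filters all have indexes with polylogarithmic costs. The proof also transfers the guarantee of an approximate index.

Some indexing assumption is necessary. The new identifiers form a prefix tree with $O(mL)$ nodes, of which beam search inspects at most $BWL$. An efficient frozen recommender is thus itself a compact data structure with few memory accesses.

### 3.2 The cost in identifier bits

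**Theorem 2 (Key repair).** For large $m$ and every integer $J\ge1$, there are old identifiers and a frozen generator with
$$B=4,\qquad b=O(Jk\log m),\qquad W=O(J\log m)$$
such that every $k$-key instance has an admissible assignment with the following properties. All but $2^{-J}m$ new items are ranked first on all their keys. Every query that is not a key keeps its old answer. An additional update of $O(J2^{-J}km\log m)$ bits serves the remaining items.

The matching lower bound holds for more general decoders and tasks. A *layered decoder* keeps at most $W$ occupied children of its previous beam. Its choice at depth $d$ may be any function of the query, the update, and all occupied prefixes of length at most $d$. This includes renormalized scores and scores that depend on the whole beam. Since we count any appearance in the final beam as a hit, reranking is also covered.

To describe a task, draw the features $X_1,\ldots,X_m$ independently from one distribution. Specify when a set $E$ of queries *covers* a feature vector, in a way preserved by enlarging $E$. An item is served when the queries that retrieve it cover its features. For $\kappa>1$ and $C\ge1$, call the task *$(\kappa,C)$-spread* if some query distribution $\mu$ satisfies
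$$\Pr[E\text{ covers }X_1]\le C\mu(E)^\kappa\quad\text{for every }E.$$

Independent uniform keys give a $(k,1)$-spread task, where covering means containing all $k$ keys. These keys are distinct with probability at least $1-1/m$. Noisy binary embeddings with correlation $\alpha\in(0,1)$ give a spread task for every $1<\kappa<1/\alpha^2$ (Appendix A.4).

**Theorem 3 (Limit for all generators and assignments).** Fix a $(\kappa,C)$-spread task, an old catalog and a layered decoder. Suppose $\varepsilon>0$ satisfies $m^{\varepsilon/4}\ge eC$ and $2BWL\le m^{1-1/\kappa-\varepsilon}$. With probability at least $1-2^{-\sqrt m}$, every admissible assignment and every $U$-bit update satisfy
$$
\boxed{\;\delta+\frac{4U}{\varepsilon\kappa m\log m}\;\ge\;\exp\!\left(-\frac{12b}{\varepsilon\kappa\log m}\right)-3m^{-\varepsilon/4}.\;}\tag{1}
$$

For fixed $\kappa$ and $\varepsilon$, identifiers of $O(\log m)$ bits therefore force either a constant fraction of unserved items or an update of $\Omega(m\log m)$ bits. This conclusion includes identifiers made of a few tokens from a large vocabulary, whenever the stated search budget holds.

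**Corollary 1 (Tight tradeoff).** Fix $k\ge2$ and $\varepsilon>0$, and take $B=4$. Let the allowed beam width lie between $C_1\log^2m$ and $m^{1-1/k-2\varepsilon}$, where $C_1$ is a sufficiently large absolute constant. For large $m$, the smallest worst-case value of $\delta$ over frozen designs is
$$\delta^*=\exp\!\left(-\Theta\!\left(\frac{b}{k\log m}\right)\right)\quad\text{for}\quad C_1k\log m\le b\le\frac{\varepsilon^2}{100}k\log^2m.$$
The least identifier size that permits $\delta=0$ is $\Theta(k\log^2m)$. The implied constants depend only on $\varepsilon$.

Indeed, the last term of (1) is negligible in the displayed range, and Theorem 2 with $J=\lfloor\log m\rfloor+1$ leaves no item unserved. An item's keys occupy only $O(k\log m)$ bits. Making every item reachable by a narrow beam costs a further factor of $\log m$.

### 3.3 The need for beam competition

Consider any deterministic *search procedure* that starts at the root and visits at most $M$ prefixes. Visiting a prefix reveals its occupied children, which may then be visited. Beam search has $M\le WL+1$. A query *robustly retrieves* an item if the procedure visits its identifier no matter which other new items are deleted. The item is *robustly served* if these queries cover its features.

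**Theorem 4 (Dependence on other items).** Fix a $(\kappa,C)$-spread task, an old catalog and a search procedure. Suppose $m^{\varepsilon/4}\ge eC$ and $2BLbM\le m^{1-1/\kappa-\varepsilon}$. With probability at least $1-2^{-\sqrt m}$, every admissible assignment and $U$-bit update robustly serve at most
$$3m^{1-\varepsilon/4}+\frac{4U}{\varepsilon\kappa\log m}$$
new items.

**Proposition 1 (Wide beams).** A frozen generator with $W=O(km^{1-1/k})$ and $b=O(k\log m)$ can robustly serve all items of every $k$-key instance.

The exponent $1-1/k$ in both lower bounds is therefore optimal.

Theorem 4 also separates retrieval from certification. Take a random key instance, any frozen generator and any assignment with $B,b=m^{o(1)}$. Almost every item has a key for which certifying its Top-$K$ position by prefix bounds requires scoring $m^{1-1/k-\varepsilon-o(1)}$ prefixes (Appendix A.6). This applies to the completion rule of Zhao et al. with zero item correction. By Theorem 2, a beam of width $O(\log^2m)$ can nevertheless rank every target first.

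## 4 Computing with Beam Competition

### 4.1 Pruning programs

Both main constructions use a small programming language. Each new item has a distinct binary *label*. On query $h$, a *pruning program* maintains a set $V$ of label prefixes, initially containing only the empty string. It also creates Boolean wires. A fixed function $\rho(h,v)\in[0,1]$ equals the item's relevance once $v$ displays its features.

The program is a fixed sequence of three kinds of instruction.

- **Gate.** Create a wire equal to a Boolean function of $h$, or to the NAND of two earlier wires.
- **Extend$(r)$.** Replace each member of $V$ by all its one-bit extensions that are label prefixes. The increase $\Delta$ in $|V|$ must be at most $r$. Create $r$ wires indicating whether $\Delta<1,\ldots,\Delta<r$.
- **Remove$(g,\varphi)$.** If the guard wire $g$ is true and some $v\in V$ satisfies $\varphi(h,v)$, delete one such $v$ with least $\rho(h,v)$. Create a wire indicating whether a deletion occurred.

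Labels have one bit per Extend instruction, so the final set $V$ is a set of items.

**Proposition 2 (Compilation into beam search).** Consider a program with $N$ instructions and $G$ wires. Let $W=4G+6$ and $L\ge2N+\lceil\log W\rceil+2$. There are old identifiers, a frozen generator with $B=4$, and a fixed injection from labels to new identifiers with the following property. For every nonempty label set respecting the Extend bounds and every query, beam search ranks first a most relevant item among the old items and the final $V$.

A wire is represented by an old path and is true while that path remains in the beam. By producing one extra child, the path can overfill the beam and force a deletion. A new prefix satisfying $\varphi$ scores below a designated old path and is deleted in its place. The survival of that old path records a bit about the new identifier, although the generator never sees the two paths together.

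### 4.2 From pruning programs to a shared assignment

These instructions let the decoder steer toward an item and read a bit from its label. A circularity remains: the items used as memory must themselves be retrievable, and their paths are pruned before their contents can be read.

We resolve it with groups of geometrically increasing size. Each group holds an index for the next and branches earlier in the prefix tree. The smallest group is searched exhaustively. For Theorem 1, arrivals are interleaved among the groups, so later items record indexes for earlier ones. For Theorem 2, each group adds $O(k\log m)$ tokens and halves the number of items left without an index. Theorem 3 shows that this rate is optimal up to a constant.

## 5 Related Work

**Identifier and model updates.** Existing methods optimize item-to-leaf matchings (Zhu et al., 2019), refine new identifiers (Guan et al., 2026), or adapt the tokenizer and generator (Feng et al., 2026). The closest work is Zhao et al. (2026). We take from it the admissible assignments, the comparison between assignment and updating, and the observation that occupancy affects other paths. Their results concern a given generator, while ours concern the best possible generator and shared assignment.

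**Expressiveness and generalization.** Zhang et al. (2025) prove universal approximation for a generator fitted to a fixed corpus. Wu et al. (2025) show that masking and beam search cause errors on unseen corpora even when the generator models the true relevance distribution. Theorem 1 gives one generator that works for all arrival sequences. Its prefix scores are designed for search and need not be relevance marginals.

**Data structures and search bounds.** The exponent $1-1/k$ is classical in partial-match retrieval (Rivest, 1976; Alt et al., 1984), and Proposition 1 adapts Rivest's hashing scheme. Fiat et al. (1991) obtain logarithmic multikey search by encoding pointers in the order of records. This is the closest precedent for storing an index within the indexed objects. Their searcher has random access and working memory, which we must obtain from pruning alone.

We also use the logarithmic method for insertions (Bentley and Saxe, 1980; Overmars and van Leeuwen, 1981), retrieval by linear equations (Dietzfelbinger and Pagh, 2008), and finite-field powering (Alon et al., 1992). Lemma 1 and Theorem 4 adapt expansion arguments from nearest-neighbor lower bounds (Panigrahy et al., 2010; Andoni et al., 2017). The new ingredients are the compilation into beam search, its self-indexing layouts, and the layerwise recursion that proves their cost optimal for key repair.

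## 6 Discussion and Conclusion

Catalog growth does not inherently require a generative recommender to change its parameters or its existing identifiers. A frozen generator can match any efficient index with polynomial overhead. For key repair, each additional $\Theta(k\log m)$ identifier bits halves the number of items that must be missed or stored in an update.

The constructions establish what is possible and are not proposed for deployment. They use hand-designed scores and long identifiers over a small alphabet, and the polynomial in Theorem 1 is large. Deleting items can break them, as Theorem 4 shows it must. The bounds also concern one identifier per item, since allowing $k$ identifiers makes key repair immediate. It remains open whether training can discover this use of competition and whether a few large-vocabulary tokens can attain (1).

## References

- N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.
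- H. Alt, K. Mehlhorn and J. I. Munro. Partial match retrieval in implicit data structures. *Information Processing Letters*, 1984.
- A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.
- J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.
- M. Dietzfelbinger and R. Pagh. Succinct data structures for retrieval and approximate membership. *ICALP*, 2008.
- Y. Feng et al. Drift-aware continual tokenization for generative recommendation. arXiv:2603.29705, 2026.
- A. Fiat, J. I. Munro, M. Naor, A. Schäffer, J. Schmidt and A. Siegel. An implicit data structure for searching a multikey table in logarithmic time. *Journal of Computer and System Sciences*, 1991.
- L. Guan et al. DREAM: Dynamic refinement of early assignment mappings. arXiv:2606.06947, 2026.
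- K. A. Mekonnen, Y. Tang and M. de Rijke. A parametric memory head for continual generative retrieval. arXiv:2604.23388, 2026.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- M. Overmars and J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Information Processing Letters*, 1981.
- R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
- J. Peng et al. Can generative recommendation reach cold items? A temporal perspective on semantic-ID generation. arXiv:2607.21101, 2026.
- S. Rajput et al. Recommender systems with generative retrieval. *NeurIPS*, 2023.
- R. L. Rivest. Partial-match retrieval algorithms. *SIAM Journal on Computing*, 1976.
- S. Wu et al. Constrained auto-regressive decoding constrains generative retrieval. *SIGIR*, 2025.
- Y. Zhang et al. Does generative retrieval overcome the limitations of dense retrieval? arXiv:2509.22116, 2025.
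- Z. Zhao, P. Zhang, G. Zhang, Y. Ma, H. He and Z. Niu. Beyond the beam: Constructive repair and candidate completion for generative recommendation. arXiv:2609.33745, 2026.
- H. Zhu et al. Joint optimization of tree-based index and deep model for recommender systems. *NeurIPS*, 2019.

## A Constructions and Proofs

### A.1 Compiling a pruning program

**From priorities to probabilities.** Let $\Sigma=\{0,1,2,3\}$. No identifier will contain $3$. Given priorities $\pi_h(v)\in[0,4]$ on strings over $\{0,1,2\}$, set
$$p(a\mid h,v)=2^{\pi_h(va)-\pi_h(v)-6}\qquad(a\in\{0,1,2\}).\tag{2}$$
Each value is at most $1/4$, and token $3$ receives the remaining mass. The score of $v$ telescopes to $\pi_h(v)-\pi_h(\varnothing)-6|v|$. Within a layer, score order is therefore priority order.

Call a prefix *active* if its priority is positive. The parent of an active prefix will always be active. Inactive prefixes then neither displace nor produce active ones, so we ignore them.

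**Identifiers.** Put $Z=2G+3$, so that $W=2Z$. We use old paths called *tracks*. There are $Z$ *ballast* tracks, whose purpose is to fill the beam. There are also two *working* tracks for each gate and one for each other wire. Name these fewer than $W$ tracks by binary strings $y$ of length $\lceil\log W\rceil$.

For each *side* $a\in\{0,1\}$ and each name $y$, give an old item the identifier $ay0\cdots0$. Do the same for every variant in which one trailing zero becomes $1$. This uses at most $2WL$ old items. The others take arbitrary unused identifiers in $\{0,1\}^L$.

After the name layers, allot one layer to each Extend and two to each other instruction. Any further layers before the last are idle. A new identifier starts with $2$, carries its label bits in the Extend layers, and is zero elsewhere.

**Default priorities.** Let $o(h)$ be the identifier of a most relevant old item. Use only the tracks on the side that does not contain $o(h)$. Prefixes of these tracks, prefixes of $o(h)$, and strings in $2\{0,1\}^*$ have priority $3$ unless specified below.

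A track *pulses* in a layer if its child with token $1$ also has priority $3$ there. All other strings have priority zero. A pulse thus adds one candidate for one layer, exactly when its track is still in the beam.

**Invariant.** Between instructions, apart from pulses, the beam consists of all ballast tracks, the prefix of $o(h)$, the prefixes representing $V$, all unused working tracks, and some used ones. A wire is true exactly when its output track is present. The number $q$ of non-ballast members depends only on the position in the program, and $1\le q\le2G+2$.

This holds after the name layers, during which at most $Z+2G+2<W$ candidates are active.

**Extend$(r)$.** Let $Z-q$ ballast tracks pulse. Give unused tracks $z_1,\ldots,z_r$ strictly increasing priorities in $[1,2]$. There are $W+\Delta$ active candidates, so precisely $z_1,\ldots,z_\Delta$ are lost. Track $z_i$ therefore indicates $\Delta<i$, and $q$ is unchanged.

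**Gates and removals.** Let $F$ be a set of at most two guard wires. In the first layer, the tracks of $F$ and $Z+1-q-|F|$ ballast tracks pulse. In the second, $Z+1-q$ ballast tracks pulse. Both numbers lie in $[0,Z]$.

If all guards are true, the first layer has $W+1$ active candidates and loses one of lowest priority. The second then has $W$ and loses none. If some guard is false, the first layer loses none and the second loses one. In either case $q$ decreases by one. Using fresh tracks $y,z$, with $z$ as output, we implement the instructions as follows.

- For a query function $f$, take $F=\varnothing$. In the first layer give priority $2$ to $y$ if $f(h)=1$, and to $z$ otherwise.
- For NAND, let $F$ contain its inputs. Give priority $2$ to $z$ in the first layer and to $y$ in the second.
- For Remove$(g,\varphi)$, take $F=\{g\}$ and give $z$ priority $2$ in both layers. In the first layer, a new prefix whose label part $v$ satisfies $\varphi$ has priority $1+\rho(h,v)/2$. If $g$ is true and such a prefix is present, one with least $\rho$ is lost. Otherwise $z$ is lost.

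Each case preserves the invariant. In the last layer, give $o(h)$ and the new identifiers priority $3$ plus their relevance, and make all tracks inactive. The first output is then as claimed. Every priority depends only on the query and the prefix, which proves Proposition 2. ∎

### A.2 Proof of universal assignment

**Layout.** Put $T=\lceil\log m\rceil$ and $P=2(2Tt+1)$. Cut the arrival sequence into *rows* of $P$ consecutive items. Match the rows with the nodes of a complete binary tree of height $T$, taken in post-order. A row's *level* is the height of its node. Number the rows within each level from zero.

Each level has $2Tt+1$ *banks*. A row puts two items into each bank of its level, in columns $0$ and $1$. Its last two items go to the first bank.

Let $r_j$ be the current number of complete rows at level $j$, with $r_{T+1}=0$. Row $a$ of level $j+1$ comes after rows $2a,2a+1$ of level $j$ and before row $2a+2$. Hence
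$$\text{at level }j,\text{ rows below }2r_{j+1}\text{ are complete and rows above }2r_{j+1}+1\text{ are empty.}\tag{3}$$

**Stored indexes.** For $0\le\ell<T$ and $a\ge0$, *block* $(\ell,a)$ of level $j$ consists of rows $a2^{\ell+1},\ldots,(a+1)2^{\ell+1}-1$. When the block is complete, build its index and cut it into $2^\ell$ pieces of $2Ps$ bits. Store the pieces, in order, in field $\ell$ of rows
$$(a+1)2^\ell-1,\ \ldots,\ (a+2)2^\ell-2$$
of level $j+1$, as those rows arrive. They begin only after the block is complete. For fixed $\ell$, different blocks use disjoint rows. Unused fields are zero.

A label consists of a bank name followed by one window for every bank, with levels in decreasing order. The item's own window contains its row number in $T+1$ bits, its column, its features, and the $T$ fields of its row. All other windows are zero. Labels are distinct and are determined on arrival.

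A block is *ready* if all rows storing its index are complete. The ready blocks of scale $\ell$ at level $j$ are the first
$$n_\ell=\max\{0,\lfloor(r_{j+1}+1)/2^\ell\rfloor-1\}.$$
This formula gives $n_0=r_{j+1}$, $n_T=0$ and $n_\ell\le2n_{\ell+1}+2$. Select the last two ready blocks of each scale, or all of them if fewer are ready. By downward induction on $\ell$, the selected blocks of scales at least $\ell$ cover all ready blocks of scale $\ell$. Thus at most $2T$ selected blocks cover every row below $2r_{j+1}$.

**Visiting a bank.** Suppose wires specify at most $R=2T+3$ requested rows. Let $\mathcal P$ be the first $2RT$ primes. A positive integer below $2^{T+1}$ has at most $T$ prime factors. Therefore, in any set of at most $2R$ integers from $[0,2^{T+1})$, each member differs from all the others modulo some $p\in\mathcal P$.

For each bit of the row number, execute Extend$(R)$. Then execute one Remove for each $p\in\mathcal P$ and each residue $y$ modulo $p$. Its guard says that no requested row has a current-length prefix congruent to $y$. Its predicate says that $v$ belongs to this bank and its partial row number is congruent to $y$.

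A requested prefix is never removed. Inductively, all candidates lie among the at most $2R$ children of requested prefixes. Each unwanted candidate is therefore removed no later than the instruction for a prime that separates it from the other children.

Finish the window with Extend$(R)$ for the column and Extend$(0)$ for the remaining bits. The bank's members of $V$ are now exactly its existing items in the requested rows. Members from other banks have had a single extension throughout. The procedure also works for empty banks and incomplete rows.

**Reading a bit.** Suppose one requested row $x$ is complete, and wires specify a position $i$ in its fields. Compute the least $p\in\mathcal P$ separating $x$ from the other requested rows. For every triple $(p',y,i')$, execute a Remove with guard $(p',y,i')=(p,x\bmod p,i)$. Its predicate says that $v$ belongs to this bank, its row is congruent to $y$ modulo $p'$, and its stored bit $i'$ is one.

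Exactly one guard is true. If the requested bit is zero, nothing is removed. If it is one, precisely the two items of row $x$ satisfy the predicate, and a less or equally relevant one is removed. The OR of the output wires is the requested bit. Each bank is read at most once, so reading preserves the greatest relevance among its visited items.

**The program.** First extend through the bank names, using the number of banks as the Extend bound. Then process levels $T,T-1,\ldots,0$. On entering level $j$, the wires hold $r_{j+1}$ and the answers of the indexes of its selected blocks. This holds vacuously at level $T$.

Let $\Lambda_j$ contain the rows of these answers, together with $2r_{j+1}$ and $2r_{j+1}+1$. Request $\Lambda_j$ in every bank of level $j$. In the first bank, the increase in $|V|$ at the column bit equals the number of complete rows in $\Lambda_j$. By (3), this determines $r_j$.

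If $j>0$, the program can now identify the selected blocks of level $j-1$ and evaluate their index circuits. These make at most $2Tt$ reads in total. Allot a fresh bank of level $j$ to each read gate, additionally request the row storing the required bit, and read it. That row is complete because the block is ready. Where fewer than two blocks of a scale are ready, disable the corresponding guards. Omit scales whose blocks would exceed $m$ items. This establishes the entry condition for level $j-1$.

**Correctness and size.** Let a most relevant new item lie at level $j$. By (3), it lies either in one of the two extra rows of $\Lambda_j$ or in a selected block. In the latter case, that block's answer is equally relevant and its row is in $\Lambda_j$. A most relevant new item is therefore visited, and reading leaves an item of the same relevance in $V$. For an approximate index, the same argument leaves an item at least as relevant as that block's answer.

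All guards and addresses are computed by polynomial-size circuits, and the primes have polynomial size. The numbers of instructions and wires are thus polynomial in $s,t,w,\log m$. Proposition 2 proves Theorem 1. ∎

### A.3 Proof of the key-repair guarantee

**Tables.** Put $P=2u+1$ and $R=24kP$. Let $T$ be largest with $P(2^{T+1}-1)\le m$. The remainder is less than $2P\cdot2^T$. Dividing it by $2^T$ and expanding the residue in binary gives
$$m=\sum_{j=0}^TP_j2^j,\qquad P\le P_j\le3P.$$
Table $j$ will have $2^j$ rows and $P_j$ columns, with one item in each cell.

For $j=T-1,\ldots,0$, we choose the contents of table $j+1$ and a hash function $g_j:\{0,1\}^u\to\{0,1\}^j$. Draw $g_j$ by truncating a random affine map over $\mathbb F_{2^u}$. This family is pairwise independent and has a $2u$-bit seed.

Fewer than $3P2^{j+2}$ items remain unplaced. The number $Y$ of their keys hashed to a given row therefore has mean and variance at most $R/2$. When $Y>R$, we have $Y\le4(Y-\mathbb EY)^2/R$. Hence $\mathbb E[Y\mathbf 1_{Y>R}]\le2$.

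For some seed, at most $2\cdot2^j$ items thus have a key in a row of load above $R$. At least $P2^j$ items are to be left for lower tables, so we can fill table $j+1$ without using any such item. Table $0$ receives the last items, and $g_T$ is arbitrary. For each row $x$ of table $j<T$, the set
$$K_{j,x}=\{h:\ h\text{ is a key of an item in table }j+1,\ g_j(h)=x\}$$
has size at most $R$.

**Membership tests and pointers.** Put $D=3u+R+1$ and read queries as integers below $2^u$. For each $j<T$, choose $\beta\in\mathbb F_{2^D}$ so that the powers $\beta^a$, for $a\in K_{j,x}\cup\{h\}$, are linearly independent over $\mathbb F_2$ for all $x$ and $h$. A dependence makes $\beta$ a root of one of at most $2^{2u+R+1}$ nonzero polynomials of degree below $2^u$. These have fewer than $2^D$ roots in total, so a suitable $\beta$ exists.

Each cell stores a linear functional $\mathbb F_{2^D}\to\mathbb F_2$ in $D$ bits. In row $x$, the first $u+1$ functionals vanish on $\beta^a$ for all $a\in K_{j,x}$. Choose them so that, for each $h\notin K_{j,x}$, at least one is nonzero on $\beta^h$. Independent uniform choices subject to the vanishing condition fail for a given $h$ with probability $2^{-u-1}$, so a union bound supplies them.

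The next $j+1\le u$ functionals store pointers. On $\beta^h$ with $h\in K_{j,x}$, they output the row of $h$'s item XOR $g_{j+1}(h)$. Linear independence permits these values. All remaining functionals are zero.

**Labels and program.** Let $j_0=\max\{0,T-J-3\}$. Items in tables below $j_0$ receive distinct labels starting with $1$. The program extends once and removes that prefix if it is present.

Every other label consists of $0$, the number $j-j_0$ of its table, and one window for each table $j_0,\ldots,T$. Its own window contains the seed of $g_j$, the row, the column, the item's keys, $\beta$, and the cell's functional. The other windows are zero. The program extends through the table number and then processes the windows in order.

At table $j$, wires hold an offset $a\in\{0,1\}^j$, which is zero for $j=j_0$. After extending through the seed, the program visits row $a\oplus g_j(h)$. Row bit $i$ requires Extend$(1)$ and two Remove instructions, guarded by $a_i$ and its negation, that delete the wrong child. Their predicates can compute $g_j(h)$ because the seed is in the prefix.

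The program next extends through all columns and the rest of the window. It executes one Remove per column, with a true guard. That column's item is deleted exactly when $h$ is not one of its keys and its functional is one on $\beta^h$. If the first $u+1$ outputs are all zero, the pointer outputs become the next offset. Otherwise the next offset is zero.

**Correctness.** Let $h$ be a key of an item in table $j^*>j_0$. We claim that the program visits row $g_j(h)$ in every table $j_0\le j<j^*$. This holds at $j_0$. No item in these tables has key $h$, so the outputs are the stored functional values.

If $j+1<j^*$, then $h\notin K_{j,g_j(h)}$, and the next offset is zero. This proves the claim. If $j+1=j^*$, the membership test passes and the pointer leads to the target's row. The target is not removed, because $h$ is its key. Proposition 2 ranks it first. On a query that is not a key, the old answer is ranked first.

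If $j_0=0$, the single row of table $0$ is also visited, and every item is served. Otherwise the tables up to $j_0$ contain fewer than
$$6P2^{j_0}<2^{-J}P2^T\le2^{-J}m$$
items.

**Size.** At most $J+4$ tables are processed. Each uses $O(ku)$ instructions. Table and column numbers use Extend bounds $1,2,4,\ldots$, row bits use bound one, and all other window bits use bound zero. There are therefore $O(Ju)$ wires in total. Proposition 2 gives the stated $b$ and $W$.

Finally, an update can list the keys and identifiers of the remaining items in $O(2^{-J}m(ku+b))$ bits. On a listed key, the updated generator activates only the listed path. This proves Theorem 2. ∎

### A.4 A routing lemma

Fix a $(\kappa,C)$-spread task and put
$$\gamma=\varepsilon/4,\qquad\Gamma=2\gamma\kappa\log m.$$
The hypotheses of either lower bound imply $\gamma<1/4$, $m^\gamma\ge eC$ and $\Gamma\ge2$.

**Lemma 1.** For each binary string $z$ and query $h$, fix a list $N_z(h)$ of at most $M$ prefixes. Suppose $\tau\ge m^\gamma$ and $\tau M\le m^{1-1/\kappa-3\gamma}$. With probability at least $1-2^{-\sqrt m}$, the following holds for every $z$. If items are placed on prefixes, at most $\tau$ per prefix, and each item placed on $v$ is covered by $E_v=\{h:v\in N_z(h)\}$, then their number is at most
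$$2m^{1-\gamma}+2|z|/\Gamma.$$

*Proof.* Fix $z$ and put $\theta=m^{-1/\kappa-2\gamma}$. Since $\sum_v\mu(E_v)\le M$, at most $M/\theta$ prefixes have $\mu(E_v)>\theta$. They hold at most $\tau M/\theta\le m^{1-\gamma}$ items.

The probability that an item is covered by one of the other sets $E_v$ is at most
$$\sum_{\mu(E_v)\le\theta}C\mu(E_v)^\kappa\le C\theta^{\kappa-1}M\le Cm^{-2\gamma\kappa-2\gamma}=:p.$$
These events are independent across items. For an integer $n\ge m^{1-\gamma}$, at least $n$ of them occur with probability at most
$$(emp/n)^n\le\bigl(eCm^{-2\gamma\kappa-\gamma}\bigr)^n\le2^{-\Gamma n}.$$
Take $n=\lceil m^{1-\gamma}+2|z|/\Gamma\rceil$. Summing over all strings bounds the failure probability by
$$2^{-\Gamma m^{1-\gamma}}\sum_z4^{-|z|}=2^{1-\Gamma m^{1-\gamma}}\le2^{-\sqrt m}.\qquad∎$$

**Noisy embeddings.** Let $X$ be uniform on $\{0,1\}^w$, and form a query by flipping each bit independently with probability $(1-\alpha)/2$. Let $\mu$ be uniform. Say that $E$ covers $x$ if a query generated from $x$ lies in $E$ with probability at least $1/2$.

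This probability is $T_\alpha\mathbf 1_E(x)$, where $T_\alpha$ is the noise operator. The hypercontractive inequality states that $\|T_\alpha f\|_q\le\|f\|_p$ for $q>1$ and $p=1+\alpha^2(q-1)$ (O'Donnell, 2014, Chapters 9–10). Markov's inequality gives
$$\Pr[E\text{ covers }X]\le2^q\mu(E)^{q/p}.$$
As $q$ ranges over $(1,\infty)$, the exponent $q/p$ takes every value in $(1,1/\alpha^2)$.

### A.5 Proof of the identifier lower bound

Put $\tau=2BLm^\gamma$, so that $1\le\tau<m$. For a given assignment, call a prefix of a new identifier *heavy* if more than $\tau$ new identifiers extend it, and *light* otherwise. Let $n_d$ count the new items whose length-$d$ prefix is light. Then $n_0=0$ and $n_L=m$.

**Encoding the upper tree.** Encode the tree of new identifiers through depth $d$ in breadth-first order. For a heavy node, use $2B$ bits to mark each possible child as absent, light or heavy. There are at most $m/\tau$ heavy nodes per depth, so they use at most $m^{1-\gamma}$ bits in total.

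For a light node, list its children, each followed by a bit indicating whether the list continues. Each child costs $\lceil\log B\rceil+1\le3\log B$ bits. The light nodes at depth $i$ have at most $n_i$ children. Prepending the update gives a string $z_d$ with
$$|z_d|\le U+m^{1-\gamma}+3\log B\sum_{i<d}n_i.\tag{4}$$

The string can be parsed layer by layer. Together with the fixed old catalog, it determines $d$, the update, and all occupied prefixes through depth $d$. It therefore determines the depth-$d$ beam for every query. Let $N_z(h)$ be this beam for a valid encoding $z$, and let it be empty otherwise. These lists are defined before the features are drawn. Since $\tau W\le m^{1-1/\kappa-3\gamma}$, Lemma 1 applies with $M=W$. Assume its conclusion.

**The recursion.** Fix any assignment and update. Place each served item whose length-$d$ prefix is light on that prefix. There are at least $n_d-\delta m$ such items, with at most $\tau$ on each prefix. Every query that retrieves an item keeps its prefix at depth $d$, so the covering condition holds. Lemma 1 and (4) give
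$$n_d\le a+\lambda\sum_{i<d}n_i,\qquad a=\delta m+3m^{1-\gamma}+\frac{2U}{\Gamma},\qquad\lambda=\frac{6\log B}{\Gamma}.$$

Induction yields $n_d\le a(1+\lambda)^{d-1}$ for $d\ge1$. Consequently,
$$m=n_L\le ae^{\lambda L}=a\exp\!\left(\frac{12b}{\varepsilon\kappa\log m}\right).$$
Dividing by $m$ and rearranging proves Theorem 3. ∎

### A.6 Robust retrieval, certification and wide beams

**Proof of Theorem 4.** Define heavy and light prefixes with $\tau=2BLbm^\gamma$. Call a light child of a heavy prefix a *frontier* prefix. Every new identifier passes through exactly one, and there are at most $BLm/\tau$ of them.

Choose one new identifier through each frontier prefix, and let $A'$ be the resulting set. Each identifier takes at most $2b$ bits to write. The update and $A'$ thus have an encoding $z$ of length at most $U+m^{1-\gamma}$. For any encoding of this form, define $N_z(h)$ as the prefixes visited on query $h$ with catalog $O\cup A'$. Use empty lists for other strings. Lemma 1 applies to these lists.

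Suppose $h$ robustly retrieves an item with identifier $y$ and frontier prefix $v$. The run on $O\cup A'\cup\{y\}$ visits $y$, and hence visits $v$. Because $A'$ already passes through $v$, adding $y$ changes the occupied children only of $v$ and its descendants. The runs with and without $y$ therefore agree until $v$ is visited. Hence $v\in N_z(h)$.

Place each robustly served item on its frontier prefix. Lemma 1 bounds their number by $2m^{1-\gamma}+2(U+m^{1-\gamma})/\Gamma$, which proves the theorem. ∎

**Certification.** Order prefixes by decreasing score, breaking ties by increasing length and then lexicographically. Parents precede their children, so best-first search with budget $M$ visits exactly the first $M$ occupied prefixes. Deleting other items cannot move a target later in this order. Every retrieval by this procedure is therefore robust.

Apply Theorem 4 with $U=0$ and $M=\lfloor m^{1-1/k-\varepsilon}/(2BLb)\rfloor$. All but $3m^{1-\varepsilon/4}$ items have a key for which at least $M$ occupied prefixes score at least as highly as the target.

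A prefix-bound certificate requires the $K$th returned score to exceed the score of the longest evaluated prefix of every unevaluated item. If the target is returned, that threshold is at most its score. Leaving any of these $M$ prefixes unevaluated would leave an item whose bound is at least the threshold. All of them must therefore be scored.

**Proof of Proposition 1.** Put $q=\lfloor(\log m)/k\rfloor$ and hash keys to $q$ bits with a pairwise independent function $g$. The variances of the bucket loads sum to at most $km$. For some seed, every load is therefore at most
$$km/2^q+\sqrt{km}\le3km^{1-1/k}.$$

Use binary old identifiers. A new identifier consists of token $2$, the seed, the hashes of its $k$ keys, and the keys themselves. Its length is $O(k\log m)$. On query $h$, activate the old answer's path and every new prefix in which at least one hash field has not yet disagreed with $g(h)$.

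At each depth, an active occupied new prefix either belongs to an item with a key hashed to $g(h)$, or is one of at most $2^{(k-1)q}$ prefixes whose last hash field is unfinished and has not yet disagreed. Width $\lceil(3k+1)m^{1-1/k}\rceil+1$ therefore retains every active prefix, both before and after any deletions. Give active complete identifiers priority $3$ plus their relevance, and apply (2). Every item is then robustly served. ∎
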